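# A short proof of the approximation bounds for lawn mowing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lawn mowing problem asks for a shortest closed tour along which a cutter covers a given polygonal region. Arkin, Fekete and Mitchell obtained the approximation factors $3\alpha$ for an axis-aligned square cutter under rectilinear motion, about $3.25\alpha$ for the same cutter under arbitrary translation, and $2\sqrt3\,\alpha\approx3.46\alpha$ for a circular cutter. Here $\alpha$ is the factor of a heuristic for the planar Traveling Salesman Problem (TSP). We give one short, self-contained proof of all three bounds. It yields the smaller factors $\frac94\alpha$, $\frac{9\sqrt2}{4}\alpha\approx3.18\alpha$ and $\frac{10}{3}\alpha$, with no additive term. The algorithm is deterministic and calls the heuristic a constant number of times. As in the original result, its running time is polynomial in the number of vertices of the region and the number of cutter-sized pixels that meet it.

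## 1. Introduction

Suppose that a square or circular cutter must pass over every point of a planar region and then return to its start. It is free to leave the region. How short can its route be made? This is the *lawn mowing problem*, a model for tasks such as painting, inspection and search. It is NP-hard already for a square cutter and a simple polygon [1].

A natural approach is to tile the plane with pixels that fit inside the cutter, and to compute a TSP tour on the centerpoints of the pixels that meet the region. The difficulty is to show that these centerpoints have a tour not much longer than an optimal lawn mower tour. We show that this becomes a matter of counting once the tiling is allowed to shift.

### 1.1. Related work

Iwano, Raghavan and Tamaki [12] gave a $(9+\varepsilon)$-approximation for rectilinear regions. Arkin, Fekete and Mitchell [1] then proved the following, which is their main result on lawn mowing.

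> **Theorem A** ([1, Theorem 3]). Given a TSP heuristic with factor $\alpha$, lawn mowing can be approximated in polynomial time within $3\alpha$ for an aligned unit square under rectilinear motion, within $3\beta\alpha$ for that square under arbitrary translation, and within $3\gamma\alpha$ for a unit disk. Here $\beta=2/\sqrt{2+\sqrt2}$ and $\gamma=2/\sqrt3$.

Time is measured in the number of vertices and pixels of the region. Their proof moves an optimal rectilinear tour onto a fixed grid, using a case analysis of its bends. It then repairs the lost coverage with a theorem on traversing the boundary of a Minkowski sum [9, 12]. The other two cases are outlined as adaptations to other grids, and an additive error term is treated separately.

We know of no simpler proof in later work. Fekete et al. [6, 7] list $2\sqrt3\,\alpha$ as the best known factor for a disk, and improve it for polyominoes [7]. Nguyen [15] invokes Theorem A for a quota version of the problem. Fekete, Mitchell and Schmidt [8] give an approximation scheme for a variant in which covering takes place at discrete scan points.

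Our ingredients have well-known sources.

- The square and hexagonal pixels, the reduction to the TSP, and the treatment of small regions through an enclosing box or disk come from [1].
- Trying several shifts of a grid is the strategy of Hochbaum and Maass [11]; it appears as a practical heuristic for mowing in [7]. Our count is Blichfeldt's averaging argument [3].
- Walking around a tree of cells is the idea of spanning tree covering, due to Gabriely and Rimon [10]. Following the Voronoi cells along a segment is a standard device; see [4].
- Swept area is used for the TSP with neighborhoods by Dumitrescu and Mitchell [5]. Our area bound is an elementary form of the tube inequality, proved by counting entries as in Johnstone and Siegmund [13].

Our contribution is to combine these ideas into a proof of Theorem A.

### 1.2. Main results

- We prove Theorem A in all three cases, with $3$, $3\beta\approx3.247$ and $3\gamma\approx3.464$ replaced by $9/4$, $9\sqrt2/4\approx3.182$ and $10/3$. The algorithm tries $576$ shifts of the tiling where [1] uses one, so the asymptotic cost of the TSP calls is unchanged.
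- The proof never modifies the optimal tour and relies on no outside theorem. It treats squares and disks together, in three steps: the centerpoints have a tour whose length is governed by the number of pixel corners near the optimal tour; for some shift, this number is bounded by an area; and that area is bounded by the length of the optimal tour.

The separate results of [1] on milling and on grid graphs are not considered here.

## 2. Preliminaries

The region $R$ is a nonempty finite union of polygons, possibly with holes, having $n$ vertices in all. The cutter $\chi$ is centered at the origin, and is either an axis-aligned square of side 1 or a disk of radius 1. We write $\|\cdot\|$ for the norm whose unit ball is $\chi$, and $+$ for the Minkowski sum.

A *tour* is a closed rectifiable curve, possibly a single point. A tour $T$ is a *lawn mower tour* if $R\subseteq T+\chi$. The objective is Euclidean length. In the analysis, $|T|$ denotes **$L_1$ length when $\chi$ is the square**, and Euclidean length when $\chi$ is the disk. The $L_1$ length equals the Euclidean length for a rectilinear tour, and is at most $\sqrt2$ times the Euclidean length for any tour.

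The TSP heuristic runs in polynomial time and has factor $\alpha\ge1$. It uses the $L_1$ metric for rectilinear motion and the Euclidean metric otherwise. We compute in the real RAM model.

We tile the plane by closed *pixels*, which are unit squares for the square cutter and regular hexagons of side 1 for the disk. Their *centerpoints* form a lattice $\Lambda$, and their vertices are called *corners*. For a corner $c$, the *dual pixel* $D(c)$ is the convex hull of the centerpoints of the pixels around $c$. The dual pixels also tile the plane. We use the following constants.

| | square | disk |
|---|---|---|
| area $A$ of a pixel | $1$ | $3\sqrt3/2$ |
| number $k$ of sides of a dual pixel | $4$ | $3$ |
| length $e$ of these sides | $1$ | $\sqrt3$ |
| number $\kappa$ of translates of $\Lambda$ that make up the corners | $1$ | $2$ |
| horizontal width $w$ of $\chi$ | $1$ | $2$ |
| the constant $\rho$ in (G3) below | $1$ | $9/8$ |

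Every translate of the tiling has three properties.

**(G1)** *The pixel with centerpoint $s$ lies in $s+\chi$.* This is clear.

**(G2)** *If $y\in D(c)$, then $c$ is a corner nearest to $y$ in the norm $\|\cdot\|$.* For squares, $c$ is nearest in each coordinate. For hexagons, the dual pixels are the Voronoi cells of the corners, since the sides of $D(c)$ lie on the bisectors between $c$ and its three neighboring corners.

**(G3)** *If $x+\chi$ meets a pixel, then some corner $c$ of that pixel has $\|c-x\|\le\rho$.* For squares, note in each coordinate that a unit interval meeting another unit interval contains one of its endpoints. For hexagons, a point $x$ inside the pixel is within distance 1 of a corner. If $x$ is outside, the nearest point of the pixel is within distance 1, and is either a corner or the foot of a perpendicular on a side. Hence some corner is within distance $\sqrt{1+1/4}<9/8$.

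## 3. An approximation method for the lawn mowing problem

Let $m=24$, and let $g_1,g_2$ be a basis of $\Lambda$. The *shifts* are the $m^2$ translates of the tiling by the vectors $(ig_1+jg_2)/m$, for integers $0\le i,j<m$. The main procedure is as follows.

> *For each shift, run the TSP heuristic on the set $S$ of centerpoints of the pixels that meet $R$. Return the shortest tour found.*

By (G1), each of these tours is a lawn mower tour. The first lemma bounds the length needed to visit $S$.

**Lemma 1.** *Fix a shift and a lawn mower tour $T$, and let $f$ be the number of corners in $T+\rho\chi$. Then some closed walk along $(k-2)f+2$ sides of dual pixels visits all of $S$.*

*Proof.* Let $\mathcal F$ consist of the dual pixels of these $f$ corners. A pixel that meets $R$ also meets $x+\chi$ for some $x\in T$. By (G3), its centerpoint is a vertex of a member of $\mathcal F$. It therefore suffices to visit all vertices of the members of $\mathcal F$.

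We first show that $\mathcal F$ is connected through shared sides. Join each of the $f$ corners by a segment to a point of $T$ within $\|\cdot\|$-distance $\rho$. Together with $T$, these segments form a connected set $X$, which meets every member of $\mathcal F$.

No other dual pixel meets $X$. To see this, let $y\in X\cap D(c')$. If $y\in T$, then $\|y-c'\|\le\rho$ by (G2) and (G3). If $y$ lies on the segment from $x\in T$ to the corner $c$, then (G2) gives
$$\|x-c'\|\le\|x-y\|+\|y-c'\|\le\|x-y\|+\|y-c\|=\|x-c\|\le\rho .$$
In both cases $D(c')\in\mathcal F$.

Now split $\mathcal F$ into any two nonempty parts. Their unions are closed sets that both meet $X$ and together cover it, so they share a point of $X$. All dual pixels containing that point belong to $\mathcal F$, and they are connected through shared sides. Thus some side is shared between the two parts.

We can therefore list $\mathcal F$ as $D_1,\dots,D_f$, so that each $D_i$ with $i>1$ shares a side with an earlier member. Start with the walk around $D_1$. We maintain that, after step $i$, the walk traverses every side that belongs to exactly one of $D_1,\dots,D_i$. At step $i>1$, take a side that $D_i$ shares with an earlier member. The current walk traverses it; replace one such traversal by the other $k-1$ sides of $D_i$. This preserves the invariant, loses no vertex, and visits all vertices of $D_i$. The final walk has $k+(k-2)(f-1)=(k-2)f+2$ sides. ∎

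The next two lemmas bound $f$ for a suitable shift.

**Lemma 2.** *For every compact set $Y$, some shift has at most $\frac{\kappa}{A}\operatorname{area}(Y+\frac1m\chi)$ corners in $Y$.*

*Proof.* The $m^2$ shifted copies of a translate of $\Lambda$ partition a translate of $\frac1m\Lambda$. At each point of this finer lattice that lies in $Y$, center a pixel scaled by $1/m$. These small pixels have disjoint interiors and area $A/m^2$, and by (G1) they lie in $Y+\frac1m\chi$. So there are at most $m^2\operatorname{area}(Y+\frac1m\chi)/A$ such points. Add over the $\kappa$ translates, and average over the $m^2$ shifts. ∎

**Lemma 3.** *If a tour $T$ lies in no translate of $3\chi$, then $\operatorname{area}(T+t\chi)\le wt\,|T|$ for $0<t<3$.*

*Proof.* Take $\delta>0$ with $t+2\delta\le3$, and put $W=(t+\delta)\chi$. Choose points $p_1,\dots,p_q$ in cyclic order along $T$, so that every point of $T$ is within $\|\cdot\|$-distance $\delta$ of one of them.

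Any $z\in T+t\chi$ lies in some $p_i+W$. It does not lie in all of them, since otherwise $T\subseteq z+(t+2\delta)\chi$. As the order is cyclic, for some $i$ (modulo $q$) we have
$$z\in(p_{i+1}+W)\setminus(p_i+W).$$
This difference has area at most $w(t+\delta)\,|p_ip_{i+1}|$. For the square, it is covered by two rectangles, one for each coordinate of the displacement. For the disk, it lies in a strip of width $2(t+\delta)$ parallel to $p_ip_{i+1}$, and each line along the strip meets it in length at most $|p_ip_{i+1}|$. Sum over $i$ and let $\delta\to0$. ∎

**Theorem 1.** *Let $T$ be a lawn mower tour that lies in no translate of $3\chi$. Then, for some shift, $S$ is visited by a closed walk along sides of dual pixels whose length is at most*
$$\tfrac{25}{12}|T|+2\quad\text{for the square},\qquad \tfrac{28}{9}|T|+2\sqrt3\quad\text{for the disk}.$$

*Proof.* Let $t=\rho+1/m$, which is $25/24$ for the square and $7/6$ for the disk. Apply Lemma 2 to $Y=T+\rho\chi$, and then Lemma 3. This gives a shift with $f\le\kappa wt|T|/A$. Since $(k-2)\kappa=2$ in both cases, the walk of Lemma 1 has length at most $(2ewt/A)\,|T|+2e$. Substitute the values from the table. ∎

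*Running time.* Let $N$ be the number of pixels of the unshifted tiling that meet $R$. Each of them meets $O(1)$ pixels of any shift, so every set $S$ has $O(N)$ points. We find $S$ by searching through adjacent pixels from a vertex of each polygon, testing each pixel against $R$. The procedure thus takes time polynomial in $n$ and $N$, including $576$ calls to the heuristic on $O(N)$ points.

*Removing the additive term.* We mow certain *narrow* regions directly. For all other regions, Theorem 1 applies and its additive term is small compared with $|T|$.

For the square, let the bounding box of $R$ have sides $a'\ge b'$, and put $a=\max(a'-1,0)$ and $b=\max(b'-1,0)$. Call $R$ narrow if $b\le3$. For the disk, let the smallest disk containing $R$ have radius $r'$, and put $r=\max(r'-1,0)$. Call $R$ narrow if $r\le4$. These quantities are computable in time polynomial in $n$.

**Lemma 4.** *Let $T$ be any lawn mower tour.*

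1. *If $R$ is narrow, then without knowing $T$ we can construct a lawn mower tour of length at most $2|T|$ for the square, and at most $3|T|$ for the disk. For the square, it is rectilinear.*
2. *Otherwise $T$ lies in no translate of $3\chi$. Moreover, $|T|>12$ for the square, and $|T|>16$ for the disk.*

*Proof.* For the square, $T$ has extent at least $a$ along one axis and at least $b$ along the other. As $T$ is closed, $|T|\ge2(a+b)$. This proves (2), since there $a\ge b>3$.

For (1), we have $R\subseteq B+\chi$ for an $a$-by-$b$ rectangle $B$. Zig-zag across $B$ in four passes of length $a$, spaced $b/3\le1$ apart, and return along a side of length $b$. This covers $B+\chi$ with length $4a+2b\le2|T|$.

For the disk, let $p$ and $q$ split $T$ into two arcs of equal length. Every $x\in T$ satisfies
$$\left\|x-\tfrac{p+q}{2}\right\|\le\tfrac12\big(\|x-p\|+\|x-q\|\big)\le\tfrac14|T|.$$
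So $R$ lies in a disk of radius $1+|T|/4$, and $|T|\ge4r$. Also, if $T$ lies in a translate of $3\chi$, then $r\le3$. This proves (2).

For (1), start at the center of the enclosing disk, travel out to distance $r$ and back, and on the way go around the concentric circles of radii $r/2$ and $r$. Consecutive radii among $0,r/2,r$ differ by at most 2, so this covers the disk of radius $1+r$. The length is $(3\pi+2)r\le12r\le3|T|$. ∎

The complete algorithm uses Lemma 4(1) if $R$ is narrow, and the main procedure otherwise. We arrive at the following strengthening of Theorem A.

**Theorem 2.** *For a polygonal region, the lawn mowing problem has a deterministic approximation algorithm that runs in time polynomial in $n$ and $N$, makes $O(1)$ calls to a TSP heuristic with factor $\alpha$, and achieves the factor*

- $\frac94\alpha<3\alpha$ *for an aligned unit square under rectilinear motion;*
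- $\frac{9\sqrt2}{4}\alpha<3\beta\alpha$ *for an aligned unit square under arbitrary translation;*
- $\frac{10}{3}\alpha<3\gamma\alpha$ *for a unit disk under arbitrary motion.*

*Proof.* Let $T$ be any lawn mower tour. We show that the output has Euclidean length at most $\frac94\alpha|T|$ for the square, and at most $\frac{10}3\alpha|T|$ for the disk.

For narrow regions this follows from Lemma 4(1). Otherwise, Lemma 4(2) and Theorem 1 give a shift for which $S$ has a tour of length at most
$$\left(\tfrac{25}{12}+\tfrac{2}{12}\right)|T|=\tfrac94|T|\qquad\text{or}\qquad\left(\tfrac{28}{9}+\tfrac{2\sqrt3}{16}\right)|T|<\tfrac{10}{3}|T|,$$
respectively. For the square this tour is rectilinear, so the bound holds in either metric. The heuristic loses a factor of at most $\alpha$.

The first and third claims follow, because there $|T|$ is the Euclidean length of $T$. The second follows because $|T|$ is at most $\sqrt2$ times that length. ∎

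With the TSP approximation schemes of Arora [2] or Mitchell [14], we may take $\alpha=1+\varepsilon$ for any fixed $\varepsilon>0$.

## 4. Conclusion

We have derived the lawn mowing bounds of [1], with smaller constants, by counting the pixel corners near an optimal tour. Two questions remain.

1. We chose $m=24$ for convenient arithmetic. As $m$ grows, and with $\rho=\sqrt5/2$ for the disk, the coefficients of $|T|$ in Theorem 1 tend to $2$ and $4\sqrt5/3\approx2.98$. Can an equally short argument approach these values without an additive term?
2. Can a single good shift be selected without running the TSP heuristic on all of them?
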